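\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{\Large\bf Multi-level reflecting Brownian motion on the half line\\ and the inverse problem for its overflow time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-level reflecting Brownian motion has constant drift and variance on each of finitely many intervals, called levels. We start it at the origin and record only the time at which it first reaches a given buffer size. Does the distribution of this time determine the levels below that size, with their drifts and variances? A classical duality, which reverses the levels, preserves the distribution. We therefore call a model identifiable if it and its dual are the only models, with any finite number of levels, that have its distribution.

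For at most two levels we give a complete answer. Identifiability fails exactly when all drifts vanish, or when the upper level has the larger variance and the two levels have the same nonzero drift or the same nonzero ratio of drift to variance. In the second case the distribution is also that of an explicit three-level model. For three or more levels we prove identifiability under a condition imposed only on the bottom and top levels. It holds if neither of them shares its absolute ratio of drift to standard deviation with another level, and, whatever the drifts and variances, it holds for almost all thresholds. Finally, if all parameters but one drift are fixed arbitrarily, the model is identifiable for all but countably many values of that drift.
\end{abstract}

\noindent{\bf Keywords:} reflecting Brownian motion, multi level, hitting time, identifiability, inverse spectral problem, transfer matrix, exponential sum.

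\noindent{\bf MSC Classification:} 60J60, 60K25, 34A55, 34B24

\section{Introduction}

The subject of this paper is the multi-level semi-martingale reflecting Brownian motion (SRBM for short) of Miyazawa \cite{Miya}. It is a reflecting diffusion $Z(\cdot)$ on the half line whose drift and variance are step functions with finitely many steps. It approximates a single server queue whose speeds are switched at thresholds, for instance to save energy. The process limit was proved by Atar and Miyazawa \cite{AtarMiya}, and the limit of the stationary distributions by Kobayashi, Miyazawa and Sakuma \cite{KMS}.

These papers compute the behavior of the queue from its levels. We go in the opposite direction. The stationary density found in \cite{Miya} displays the thresholds as its break points, but one has to watch the queue length to obtain it. An outsider may see much less, namely how long an initially empty buffer takes to overflow. We ask whether the distribution of this one random variable reveals the number of levels, the thresholds, the drifts and the variances.

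For a general diffusion it does not determine the coefficients. The distribution is equivalent to one spectrum of the generator (Kent \cite{Kent}), whereas a Sturm--Liouville operator is in general determined only by two (Borg \cite{Borg}; see \cite{PoscTrub} for isospectral sets). One spectrum suffices if half of the operator is given, by Hochstadt and Lieberman \cite{HochLieb} and, with a discontinuity, by Hald \cite{Hald}. Accordingly, Bal and Chou \cite{BalChou} recover one coefficient of a diffusion from an exit time distribution when both are known on half of the interval. Carlson \cite{Carl} studied what the eigenvalues say about jumps of the coefficients. Closest in spirit to our question are Gutkin and Smilansky \cite{GutkSmil} and Kurasov and Nowaczyk \cite{KuraNowa}, who recover a metric graph from one spectrum, knowing beforehand that all its edge lengths are rationally independent. A different inverse problem for reflecting diffusions, with unknown initial distribution, is treated in \cite{Abun}.

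In our results no part of the coefficients is given, and nothing is assumed about a competing model except that it has finitely many levels. One ambiguity is always present: the duality of Siegmund \cite{Sieg} and Cox and R\"osler \cite{CoxRosl} yields a model with the levels in reverse order and the same overflow distribution. We call a model identifiable if this is the only ambiguity.

We have three main results. Theorem~\ref{thr:two} decides identifiability for all models with at most two levels. It contains an unexpected family of exceptions: a two-level SRBM whose upper level is merely a faster version of the lower one has the same overflow distribution as a certain three-level SRBM, for every position of its threshold. Theorem~\ref{thr:ends} shows that no such family exists with three or more levels. There it is enough that the bottom and top levels are isolated in the sense of Definition~\ref{dfn:isolated}, while the inner levels may repeat or have commensurable lengths. Theorem~\ref{thr:drift} shows that a single generic drift is also enough, for all thresholds simultaneously. We do not classify all models with three or more levels; Section~\ref{sec:concluding} shows that some condition is needed for them.

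Our main tool is the expansion of a product of transfer matrices into exponentials, which can be treated as independent variables and then factorized. This idea goes back to Ritt \cite{Ritt}; see Kurasov and Sarnak \cite{KuraSarn} for a modern use. We combine it with the singularities that nonzero drifts create in the coefficients of the expansion. We also use layer stripping and the Schur recursion, which are standard for layered media \cite{BrucKail}, and prove the versions that we need.

Section~\ref{sec:problem} formulates the problem and states five lemmas. The theorems are stated and proved in Section~\ref{sec:main}, first for two levels and then in general. The lemmas are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:concluding} gives counterexamples and open questions, and the appendix supplies two classical facts.

\section{Problem and preliminary lemmas}
\label{sec:problem}

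Fix a buffer size $a>0$. Let $Z(\cdot)$ be the weak solution of
\begin{equation}
\label{eq:SIE}
 Z(t)=\int_0^t\sigma(Z(u))\,dW(u)+\int_0^t b(Z(u))\,du+Y(t)\ge0,\qquad t\ge0,
\end{equation}
where $W(\cdot)$ is a standard Brownian motion, and $Y(\cdot)$ is continuous and nondecreasing, starts at $0$, and increases only when $Z(t)=0$. We assume the following.

\begin{condition}
\label{cond:levels}
There are $k\ge1$ and $0=\ell_0<\ell_1<\dots<\ell_k=a$ such that $\sigma(x)=\sigma_j>0$ and $b(x)=b_j$ on the $j$-th level $[\ell_{j-1},\ell_j)$. The values $\sigma_k,b_k$ are also used above $a$.
\end{condition}

By \cite[Lemmas 2.2 and 2.3]{Miya}, $Z(\cdot)$ exists and is unique in law, and the \emph{overflow time}
\[
 T=\inf\{t\ge0;\,Z(t)=a\}
\]
is finite almost surely. The coefficients above $a$ have no influence on $T$.

Define the \emph{length}, the \emph{normalized drift} and the \emph{class} of level $j$ as
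\[
 d_j=(\ell_j-\ell_{j-1})/\sigma_j,\qquad \mu_j=b_j/\sigma_j,\qquad |\mu_j|,
\]
respectively. We describe the SRBM by the list $\La=((d_1,\mu_1,\sigma_1),\dots,(d_k,\mu_k,\sigma_k))$, read from bottom to top. Two operations on a list leave $T$ unchanged. \emph{Merging} joins adjacent levels with the same pair $(\mu,\sigma)$. \emph{Scaling} multiplies all $\sigma_j$ by one positive constant, which changes the unit of space; exactly one scaling has buffer size $a$. Lists related by these operations are regarded as the same \emph{model}. A list is \emph{reduced} if no merging is possible, and a \emph{$k$-level model} is one whose reduced list has $k$ levels. The \emph{dual} of $\La$ is
\[
 \La^*=((d_k,\mu_k,1/\sigma_k),\dots,(d_1,\mu_1,1/\sigma_1)).
\]

\begin{definition}
We write $\La\sim\La'$ if the two overflow times have the same distribution. The model $\La$ is \emph{identifiable} if every model $\La'\sim\La$, with any finite number of levels, is $\La$ or $\La^*$.
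\end{definition}

Primes will always refer to $\La'$. For $z>0$, put
\[
 A_j=\begin{pmatrix}\mu_j&z\sigma_j\\ z/\sigma_j&-\mu_j\end{pmatrix},\qquad
 \gamma_j=\sqrt{z^2+\mu_j^2},\qquad
 \Pi_j^{\pm}=\frac12\Big(I\pm\frac{A_j}{\gamma_j}\Big).
\]
Since $A_j^2=\gamma_j^2I$ and $\tr A_j=0$, the $\Pi_j^\pm$ are projections of rank one. We write $e_1=(1,0)^\tp$.

\begin{lemma}
\label{lem:transform}
For $z>0$,
\begin{equation}
\label{eq:transform}
 \E\big[e^{-z^2T/2}\big]=\frac{\exp(\sum_j\mu_jd_j)}{(e^{d_kA_k}\cdots e^{d_1A_1})_{11}}.
\end{equation}
In particular, $\La\sim\La^*$.
\end{lemma}

We next free the exponents in \eqref{eq:transform} from $z$. Let $\mathcal V$ be the set of finitely supported real functions on $[0,\infty)$, regarded as a vector space over $\Q$. The \emph{frequency} of level $j$ is the element $\omega_j\in\mathcal V$ that equals $d_j$ at the point $|\mu_j|$ and vanishes elsewhere. For a $\Q$-linear map $\phi:\mathcal V\to\C$, define
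\[
 M_j=\cosh\phi(\omega_j)\,I+\frac{\sinh\phi(\omega_j)}{\gamma_j}A_j,\qquad
 M_\La=M_k\cdots M_1,\qquad F_\La(z,\phi)=(M_\La)_{11},
\]
with $M_\emptyset=I$. The function $F_\La$ is unchanged by merging and scaling. The choice
\[
 \phi_z(\omega)=\sum_c\omega(c)\sqrt{z^2+c^2}
\]
gives $M_j=e^{d_jA_j}$. Since $M_j=e^{\phi(\omega_j)}\Pi_j^++e^{-\phi(\omega_j)}\Pi_j^-$, we have
\begin{equation}
\label{eq:expansion}
 F_\La(z,\phi)=\sum_{\ep\in\{+,-\}^k}C_\ep(z)\exp\phi\Big(\sum_j\ep_j\omega_j\Big),\qquad
 C_\ep=(\Pi_k^{\ep_k}\cdots\Pi_1^{\ep_1})_{11}.
\end{equation}

Only the values of $\phi$ on the span of the frequencies involved will matter. Given finitely many frequencies, \emph{some $\phi$ takes positive integer values on all of them}. Indeed, start from $\omega\mapsto\sum_c\omega(c)$, move its values on a basis of their span to nearby rationals, and clear denominators.

\begin{lemma}
\label{lem:separation}
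$\La\sim\La'$ if and only if $F_\La(z,\phi)=F_{\La'}(z,\phi)$ for all $z>0$ and all $\phi$. In this case the same classes occur in both lists, and the lists remain equivalent when all levels outside one of these classes are deleted from both.
\end{lemma}

For a list $L$, let $m_L(z)=(M_L)_{21}/(M_L)_{11}$ with $\phi=\phi_z$. This is a Weyl function. Unlike $F_L$, it always determines the list.

\begin{lemma}
\label{lem:weyl}
If $m_L(z)=m_{L'}(z)$ for all $z>0$, then $L$ and $L'$ coincide after merging.
\end{lemma}

The next lemma uses a nonzero drift. Put $\chi(\sigma)=(\sigma+1/\sigma)/2\ge1$.

\begin{lemma}
\label{lem:pole}
Let $\La\sim\La'$ be reduced lists, and let $c>0$.

(i) If all levels of $\La$ are in class $c$, then $k'=k$, and the functions $\prod_j\sinh(d_j\xi)$ and $\prod_j\sinh(d'_j\xi)$ of $\xi$ are proportional.

(ii) Suppose that exactly one level of $\La$ is in class $c$, and scale so that $\La=(L,(d,\mu,1),R)$. After scaling, the levels of $\La'$ in class $c$ all have the form $(\,\cdot\,,\mu,1)$, and their total length is $d$. Let $L'$ and $R'$ be the parts of $\La'$ below and above all of them, and let $G_1,\dots,G_r$, $r\ge0$, be the parts between consecutive ones, called gaps. Let $\Pi^\pm$ be the projections of the level $(d,\mu,1)$. Then, for all $z>0$ and $\phi$,
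\begin{align}
\label{eq:facet}
 &(M_R\Pi^\pm M_L)_{11}=(M_{R'}\Pi^\pm M_{L'})_{11}\prod_{i=1}^r\tr(\Pi^\pm M_{G_i}),\\
\label{eq:gap}
 &\sum_{j\in G_i}\phi(\omega'_j)\big(\mu'_j-\mu\chi(\sigma'_j)\big)=0,\qquad i=1,\dots,r.
\end{align}
In particular, every level in a gap has class greater than $c$.
\end{lemma}

In the situation of (ii), write $(f_1,f_2)^\tp=M_Le_1$ and $(g_1,g_2)=e_1^\tp M_R$, and put
\[
 D=g_1f_1-g_2f_2,\qquad H=g_1f_2+g_2f_1.
\]
Define $D',H'$ in the same way from $L',R'$.

\begin{lemma}
\label{lem:nogap}
In the situation of Lemma~\ref{lem:pole}(ii), suppose that $r=0$. Then
\begin{equation}
\label{eq:DH}
 \mu(D-D')+z(H-H')=0\qquad\text{for all $z>0$ and $\phi$}.
\end{equation}
If moreover $D=D'$ at $(z,\phi_z)$ for all $z>0$, then $\La'$ is $\La$ or $\La^*$. Consequently, a model in which exactly one level has nonzero drift is identifiable.
\end{lemma}

\section{Identifiability of multi-level SRBM}
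\label{sec:main}

Let $\beta_j=2b_j/\sigma_j^2$. For a stable SRBM, this is the exponent of the stationary density on level $j$ \cite[Theorem 3.2]{Miya}. We begin with at most two levels, where the answer is complete.

\subsection{Identifiability for $k\le2$}

\begin{theorem}[The case $k\le2$]
\label{thr:two}
Let $\La$ be a $k$-level model with $k\le2$.

(i) If all its drifts vanish, then infinitely many models are equivalent to $\La$.

(ii) Let $k=2$ and $\rho=\sigma_2/\sigma_1>1$. If $\beta_1=\beta_2\ne0$, then exactly four models are equivalent to $\La$, namely $\La$, $\La^*$, $\Gamma$ and $\Gamma^*$, where
\begin{equation}
\label{eq:Gamma}
 \Gamma=\Big(\big(\tfrac12d_1,\mu_1,1\big),\ \big(d_2,\mu_2,\rho+\sqrt{\rho^2-1}\big),\ \big(\tfrac12d_1,\mu_1,1\big)\Big).
\end{equation}
If $b_1=b_2\ne0$, then $\La^*$ is of this type, so there are again exactly four.

(iii) In all other cases $\La$ is identifiable.
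\end{theorem}

\begin{remark}
The equality $\beta_1=\beta_2$ says that the upper level is the lower one run $\rho^2$ times as fast. The partner $\Gamma$ moves it to the exact middle of the lower level and changes its variance. For example, the following SRBMs have the same overflow distribution for $a=18$.
\[
\begin{array}{c|cc}
 \text{level}&[0,8)&[8,18)\\\hline
 \sigma&4&5\\ b&-16&-25
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
 \text{level}&[0,3)&[3,15)&[15,18)\\\hline
 \sigma&3&6&3\\ b&-12&-30&-12
\end{array}
\]
As a check, direct integration gives $\E[T]=\frac1{32}e^{36}-\frac9{800}e^{20}-\frac{23}{25}$ for both. If the upper level is instead a slower version of the lower one and the drifts are nonzero, the model is identifiable by (iii).
\end{remark}

\subsection{Proof of Theorem~\ref{thr:two}}

Lemma~\ref{lem:nogap} covers the case in which exactly one drift is nonzero. We treat the other cases in three steps. For two levels, with $t_j=\phi(\omega_j)$ and $\rho=\sigma_2/\sigma_1$,
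\begin{equation}
\label{eq:F2}
\begin{split}
 F_\La={}&\cosh t_1\cosh t_2+\frac{\mu_1}{\gamma_1}\sinh t_1\cosh t_2+\frac{\mu_2}{\gamma_2}\cosh t_1\sinh t_2\\
 &+\frac{\mu_1\mu_2+\rho z^2}{\gamma_1\gamma_2}\sinh t_1\sinh t_2.
\end{split}
\end{equation}
Note that passing to the dual exchanges $(d_1,\mu_1)$ with $(d_2,\mu_2)$ and keeps $\rho$.

\subsubsection{1st step: nonzero drifts in one class}

Let $|\mu_1|=|\mu_2|>0$, and let $\La'\sim\La$ be reduced. By Lemma~\ref{lem:pole}(i), $\La'$ has two levels, and their lengths have the same sum and the same absolute difference as $d_1,d_2$. Replacing $\La'$ by its dual if necessary, we have $d'_j=d_j$.

Take $t_j=d_j\xi$ in \eqref{eq:F2}. If $d_1\ne d_2$, the part that is odd in $\xi$ determines $\mu_1$ and $\mu_2$. If $d_1=d_2$, it determines $\mu_1+\mu_2$, hence the unordered pair, and we may dualize once more. So $\mu'_j=\mu_j$. The last term of \eqref{eq:F2} now gives $\rho'=\rho$, and $\La$ is identifiable.

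\subsubsection{2nd step: nonzero drifts in two classes}

By duality we may assume $0<|\mu_1|<|\mu_2|$. Let $\La'\sim\La$ be reduced, and apply Lemma~\ref{lem:pole}(ii) to both classes. The larger class has no gap, so it consists of one level, with parameters $(d_2,\mu_2)$. If the smaller class has no gap either, \eqref{eq:F2} shows that $\La'$ is $\La$ or $\La^*$. Otherwise, by \eqref{eq:gap},
\begin{equation}
\label{eq:candidate}
 \La'=((u,\mu_1,1),(d_2,\mu_2,s),(d_1-u,\mu_1,1)),\qquad \chi(s)=\theta\equiv\mu_2/\mu_1>1,
\end{equation}
for some $u\in(0,d_1)$. We determine when such a list is equivalent to $\La$.

Scale $\La$ so that $\sigma_1=1$, and let $M(t)=\exp(tA_1/\gamma_1)$. The matrix of the middle level in \eqref{eq:candidate} is
\[
 A'_2=\theta A_1+\alpha zJ,\qquad \alpha=\frac{s-1/s}2\ne0,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\]
and $J$ anticommutes with $A_1$. Let $t'_1,t'_3$ be the values of $\phi$ on the two outer frequencies, so that $t'_1+t'_3=t_1$. Then $M(t'_3)A'_2M(t'_1)=\theta A_1M(t_1)+\alpha zJM(t'_1-t'_3)$, whose $(1,1)$ entry is
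\[
 \mu_2\cosh t_1+\frac{\mu_1\mu_2+\theta z^2}{\gamma_1}\sinh t_1+\frac{\alpha z^2}{\gamma_1}\sinh(t'_1-t'_3).
\]
Comparing with \eqref{eq:F2}, we obtain
\[
 F_\La-F_{\La'}=\frac{z^2\sinh t_2}{\gamma_1\gamma_2}\Big((\rho-\theta)\sinh t_1-\alpha\sinh(t'_1-t'_3)\Big).
\]
This vanishes for all $\phi$ if $\rho=\theta$ and $u=d_1/2$. The converse follows by taking $\phi(\omega)=\xi\sum_c\omega(c)$, because $|2u-d_1|<d_1$.

The equality $\rho=\theta$ is the same as $\beta_1=\beta_2$, and the two solutions of $\chi(s)=\rho$ give $\Gamma$ and $\Gamma^*$. The four models are distinct since $\mu_1\ne\mu_2$ and $s\ne1$. Finally, the exponents $\beta$ of $\La^*$ are $2b_2$ and $2b_1$. This proves (ii) and (iii).

\subsubsection{3rd step: no drift}
\label{sec:nodrift}

Let $k=1$. Three driftless levels of length $d_1/3$ with deviations $1,x,xy$ give
\[
 F(z,\phi_z)=\cosh^3t+(x+y+xy)\cosh t\,\sinh^2t,\qquad t=d_1z/3.
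\]
This equals $\cosh(d_1z)$ whenever $(1+x)(1+y)=4$, which proves (i) for $k=1$.

For $k=2$ we prove a little more: \emph{a driftless $k$-level model with $k\ge2$ and commensurable $d_1,\dots,d_{k-1}$ is equivalent to infinitely many models.} For a driftless list $L$, let $P_L(z)=(1,1)M_Le_1$ with $\phi=\phi_z$. This is an entire function of $z$, whose even and odd parts are the two entries of $M_Le_1$. Hence a driftless list $(L,(d,0,1),R)$ has
\begin{equation}
\label{eq:PP}
 2F(z,\phi_z)=e^{dz}P_L(z)P_{R^*}(z)+e^{-dz}P_L(-z)P_{R^*}(-z).
\end{equation}

Write $\La=(L,(d_k,0,1))$, and cut $L$ into $n$ levels of a common length $\delta$. By Lemma~\ref{lem:schur}, $P_L(z)=e^{n\delta z}q(e^{-2\delta z})$, where $q$ is a real polynomial without zeros in the closed unit disc. It is not constant, since otherwise $L$ would merge with the top level by Lemma~\ref{lem:weyl}. Factorize $q=q_1q_2$ over the reals, with $q_i(1)=1$ and $\deg q_1\in\{1,2\}$. Lemma~\ref{lem:schur} provides lists $L_1,L_2$ with $P_{L_1}P_{L_2}=P_L$, where $L_1$ has $\deg q_1$ levels of length $\delta$. By \eqref{eq:PP}, $(L_1,(d_k,0,1),L_2^*)\sim\La$.

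Since $q_1$ is not constant, some deviation in $L_1$ differs from $1$. So the bottom level of the new model, after merging, has length at most $2\delta$. As $\delta$ can be taken arbitrarily small, we obtain infinitely many models. This completes the proof of Theorem~\ref{thr:two}.

\subsection{Identifiability for general $k$}

\begin{definition}
\label{dfn:isolated}
Level $j$ of a reduced list is \emph{isolated} if $d_j$ is not a rational linear combination of the lengths of the other levels in its class. Equivalently, $\omega_j$ is outside the $\Q$-span of the other frequencies. A level that is alone in its class is isolated.
\end{definition}

\begin{theorem}[The case $k\ge3$]
\label{thr:ends}
A $k$-level model with $k\ge3$ is identifiable if its bottom and top levels are isolated.
\end{theorem}

\begin{theorem}[One generic drift]
\label{thr:drift}
Let $k\ge1$. Suppose that some $b_j$ is transcendental over the field generated over $\Q$ by $\sigma_1,\dots,\sigma_k$ and the other drifts. Then the model is identifiable, whatever the thresholds are.
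\end{theorem}

The condition of Theorem~\ref{thr:drift} excludes only countably many values of $b_j$, and the level $j$ may be chosen freely. We note two consequences of Theorems~\ref{thr:two} and \ref{thr:ends} before turning to the proofs.

\begin{corollary}
\label{cor:main}
(a) Let $k\ge3$. Fix all drifts and variances, with adjacent pairs $(b_j,\sigma_j)$ different, and fix the widths $\ell_j-\ell_{j-1}$ of the inner levels. The model is identifiable for all pairs of bottom and top widths outside a countable union of lines. For a fixed buffer size, it is identifiable for Lebesgue almost all thresholds.

(b) A model whose numbers $|b_j|/\sigma_j$ are distinct is identifiable, unless it is a driftless one-level model or is covered by Theorem~\ref{thr:two}(ii).
\end{corollary}

\begin{proof}
If an end level is not isolated, then the widths satisfy one of countably many nontrivial homogeneous linear equations, each involving an end width. This gives (a). In (b), every level is isolated and at most one drift vanishes.
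\end{proof}

\begin{remark}
Duality exchanges $\mu_1$ and $\mu_k$. So an identifiable model with $\mu_1\ne\mu_k$ is determined outright once we know which of the two is larger. For example, an SRBM with $k\ge3$ and $0>b_1/\sigma_1>\dots>b_k/\sigma_k$ is the only one with its buffer size and overflow distribution whose normalized drift is larger at the bottom than at the top.
\end{remark}

\subsection{Proof of Theorem~\ref{thr:ends}}

Let $\La'\sim\La$, both reduced. We show that the two end frequencies of $\La$ also occur in $\La'$, then that they occur at its ends, and finally that the lists agree.

We need a formula for the coefficients in \eqref{eq:expansion}. Let
\begin{equation}
\label{eq:p}
 p_j^\pm=\frac{-\mu_j\pm\gamma_j}{z\sigma_j}=\pm\frac1{\sigma_j}-\frac{\mu_j}{\sigma_jz}+O(z^{-2}),\qquad z\to\infty.
\end{equation}
Then $\Pi_j^{\pm}=(1,p_j^{\pm})^\tp(-p_j^{\mp},1)/(p_j^{\pm}-p_j^{\mp})$, and therefore, with $p_0^{\ep_0}=0$,
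\begin{equation}
\label{eq:C}
 C_\ep=\prod_{j=1}^k\frac{p_{j-1}^{\ep_{j-1}}-p_j^{-\ep_j}}{p_j^{\ep_j}-p_j^{-\ep_j}}.
\end{equation}
By \eqref{eq:p},
\[
 \kappa_j\equiv\frac{(p_j^+-p_{j+1}^+)(p_j^--p_{j+1}^-)}{(p_j^+-p_{j+1}^-)(p_j^--p_{j+1}^+)}
 \longrightarrow\Big(\frac{\sigma_{j+1}-\sigma_j}{\sigma_{j+1}+\sigma_j}\Big)^2<1,\qquad z\to\infty.
\]
Since the lists are reduced, \eqref{eq:p} also shows that no factor in \eqref{eq:C} vanishes for large $z$, in either list. In the first two steps we fix such a $z$, large enough that all $|\kappa_j|<1$.

\subsubsection{1st step: the frequencies of $\La'$}

Let $\phi$ be real valued and nonzero on all frequencies of both lists. As $t\to\infty$, exactly one term of \eqref{eq:expansion} dominates $F_\La(z,t\phi)$, and likewise for $\La'$. Lemma~\ref{lem:separation} gives
\[
 \sum_j|\phi(\omega_j)|=\sum_i|\phi(\omega'_i)|.
\]
By continuity this holds for all real $\phi$ on the span of the frequencies, and these $\phi$ form a finite dimensional real vector space. The two sides have the same hyperplanes of non-differentiability, and the same jump of the gradient across each. Hence every $\omega'_i$ is a positive rational multiple of some $\omega_j$, and on each ray the frequencies of the two lists have the same sum.

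Call a level of $\La'$ a \emph{bottom piece} if its frequency is a multiple of $\omega_1$, and a \emph{top piece} if it is a multiple of $\omega_k$. By isolation, the frequencies of the bottom pieces add up to $\omega_1$, those of the top pieces add up to $\omega_k$, and the span of all frequencies is
\[
 \Q\omega_1\oplus\Q\omega_k\oplus\operatorname{span}_\Q\{\omega_2,\dots,\omega_{k-1}\}.
\]

\subsubsection{2nd step: the position of the pieces}

Choose $\phi$ on these three summands so that its values on the frequencies of both lists are positive integer multiples of three independent variables $u$, $v$ and $\xi$, respectively, with $\phi(\omega_1)=nu$ and $\phi(\omega_k)=nv$. Put $x=e^\xi$ and $y=e^v$. For signs $\ep$ and $\eta$, let
\[
 Q^{\eta\ep}(x)=(\Pi_k^\eta M_{k-1}\cdots M_2\Pi_1^\ep)_{11}.
\]
By \eqref{eq:C}, these are Laurent polynomials with highest degree $N$ and lowest degree $-N$, for the same $N$. We have $N\ge1$ because $k\ge3$. The columns $\Pi_1^\pm e_1$ are linearly independent, so are the rows $e_1^\tp\Pi_k^\pm$, and $\det M_j=1$. Hence
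\begin{equation}
\label{eq:det}
 Q^{++}Q^{--}-Q^{+-}Q^{-+}\ \text{ is a nonzero constant}.
\end{equation}
In particular, $Q^{+\ep}$ and $Q^{-\ep}$ have no common zero in $\C\setminus\{0\}$.

The coefficient of $e^{\ep nu}$ in $F_\La$ is
\begin{equation}
\label{eq:binomial}
 Q^{+\ep}(x)\,y^n+Q^{-\ep}(x)\,y^{-n}.
\end{equation}
In $F_{\La'}$, this coefficient is obtained by replacing the matrix of each bottom piece by its projection with sign $\ep$. Call a maximal nonempty run of levels of $\La'$ containing no bottom piece a \emph{stretch}. Since the projections have rank one, \eqref{eq:binomial} is a nonzero constant times a product of Laurent polynomials in $x,y$, one for each stretch. Each of them is a sum over the signs of the levels in its stretch, and by \eqref{eq:C} every term of this sum has a nonzero coefficient.

We claim that there is only one stretch. First, every stretch contains a top piece. Otherwise its factor would be a Laurent polynomial in $x$ alone with different highest and lowest degrees. It would have a zero $x_0\ne0$, and this would be a common zero of $Q^{+\ep}$ and $Q^{-\ep}$.

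Now suppose that there are at least two stretches. The factor of the first has the form
\[
 h_+(x)\,y^{n_1}+\dots+h_-(x)\,y^{-n_1},\qquad 0<n_1<n,
\]
where $n_1$ does not depend on $\ep$. The polynomials $h_\pm$ are nonzero, since each has a single term of highest degree. For all but finitely many $x$, the $2n_1$ roots $y$ of this factor have product $h_-/h_+$, and each satisfies $y^{2n}=-Q^{-\ep}/Q^{+\ep}$. Thus
\[
 (h_-/h_+)^{2n}=(Q^{-\ep}/Q^{+\ep})^{2n_1}.
\]
It follows that every nonzero root of each of the four polynomials $Q^{\eta\ep}$ has multiplicity divisible by $\nu=n/\gcd(n,n_1)\ge2$. So
\[
 Q^{++}Q^{--}=U^\nu,\qquad Q^{+-}Q^{-+}=V^\nu,
\]
with Laurent polynomials $U,V$ in $x^{1/\nu}$. By \eqref{eq:det}, $\prod_{\zeta^\nu=1}(U-\zeta V)$ is a nonzero constant, so each $U-\zeta V$ is a monomial. Using two values of $\zeta$, we see that $U$ has at most two terms. Therefore all nonzero roots of $Q^{++}Q^{--}$ have the same modulus.

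Each of $Q^{++}$ and $Q^{--}$ has $2N$ nonzero roots, so the ratio of its lowest to its highest coefficient has the same modulus for both. But by \eqref{eq:C} the quotient of these two ratios is
\[
 \frac{C_{(+,-,+)}\,C_{(-,+,-)}}{C_{(+,+,+)}\,C_{(-,-,-)}}=\kappa_1\kappa_{k-1},
\]
where the middle sign is taken by all inner levels. Its modulus is less than $1$. This contradiction proves the claim.

Thus the bottom pieces occur only in an initial run and a final run of $\La'$, one of which may be empty. Applying this to $\La^*\sim\La'^*$ gives the same for the top pieces. Both kinds occur, so they occupy opposite ends. Replacing $\La'$ by its dual if necessary, we may write $\La'=(L',K')$, where $K'$ consists of all top pieces.

\subsubsection{3rd step: comparison of the two parts}

Write $\La=(L,K)$, where $K$ is the top level. Let $z>0$ be arbitrary. Take $\phi=t\phi_z$ on the span of $\omega_1,\dots,\omega_{k-1}$, and $\phi=s\phi_z$ on $\Q\omega_k$. Put $(f_1(t),f_2(t))^\tp=M_Le_1$ and $(g_1(s),g_2(s))=e_1^\tp M_K$, and define $f'_i,g'_i$ from $L',K'$. By Lemma~\ref{lem:separation},
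\[
 g_1(s)f_1(t)+g_2(s)f_2(t)=g'_1(s)f'_1(t)+g'_2(s)f'_2(t).
\]
Setting $s=0$ gives $f_1=f'_1$, and setting $t=0$ gives $g_1=g'_1$. Hence $g_2(s)f_2(t)=g'_2(s)f'_2(t)$. Differentiation at $s=0$ yields
\[
 d_k\sigma_k\,f_2(t)=\Big(\sum_{i\in K'}d'_i\sigma'_i\Big)f'_2(t).
\]
The two constants do not depend on $z$, and we scale $\La'$ so that they are equal. Then $f_2=f'_2$, and so $g_2=g'_2$. At $s=t=1$ we obtain $m_L=m_{L'}$ and $m_{K^*}=m_{K'^*}$. Lemma~\ref{lem:weyl} gives $\La'=\La$, which proves Theorem~\ref{thr:ends}.

\subsection{Proof of Theorem~\ref{thr:drift}}

Let $\K\subset\C$ be the algebraic closure of the field in the theorem. Scale so that $\La=(L,(d,\mu,1),R)$, where $\mu=\mu_j\notin\K$. All normalized drifts and deviations in $L$ and $R$ lie in $\K$. Hence level $j$ is alone in its class, this class is positive, and Lemma~\ref{lem:pole}(ii) applies to every reduced $\La'\sim\La$. By Lemma~\ref{lem:separation}, the normalized drifts in $L'$, $R'$ and the gaps lie in $\K$.

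We first show that there is no gap. Choose $\phi_0$ with positive integer values on the frequencies of both lists, and write $n_i=\phi_0(\omega'_i)$. Take $\phi=\xi\phi_0$ and $x=e^\xi$, and let $z\to\infty$ in \eqref{eq:facet}. Then
\[
 \frac{A_i}{\gamma_i}\to\begin{pmatrix}0&\sigma_i\\1/\sigma_i&0\end{pmatrix},\qquad
 \Pi^+\to\tfrac12\mathbf 1\mathbf 1^\tp,\qquad \mathbf 1=(1,1)^\tp.
\]
Denoting the limits of the matrices $M$ by $\bar M$, we obtain
\begin{equation}
\label{eq:limit}
 (e_1^\tp\bar M_R\mathbf 1)(\mathbf 1^\tp\bar M_Le_1)=(e_1^\tp\bar M_{R'}\mathbf 1)(\mathbf 1^\tp\bar M_{L'}e_1)\prod_{l=1}^r\tfrac12\mathbf 1^\tp\bar M_{G_l}\mathbf 1.
\end{equation}
Every factor is a Laurent polynomial in $x$ that equals $1$ at $x=1$. The left side has coefficients in $\K$, so its roots lie in $\K$. Therefore every factor on the right has coefficients in $\K$. If $r\ge1$, the derivative at $x=1$ of the factor for $G_1$ is $\sum_{i\in G_1}n_i\chi(\sigma'_i)$, which is thus a positive element of $\K$. By \eqref{eq:gap},
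\[
 \mu=\frac{\sum_{i\in G_1}n_i\mu'_i}{\sum_{i\in G_1}n_i\chi(\sigma'_i)}\in\K,
\]
a contradiction. So $r=0$.

Next we show that the deviations in $L'$ and $R'$ lie in $\K$. The two entries of $\bar M_{L'}e_1$ are the even and odd parts of $\mathbf 1^\tp\bar M_{L'}e_1$ under $x\mapsto1/x$, so their coefficients lie in $\K$. If $L'$ is nonempty and its top level has deviation $\sigma'$, the coefficient of the highest power of $x$ in this vector is a positive multiple of $(1,1/\sigma')^\tp$. Hence $\sigma'\in\K$. We may now multiply by the inverse of the matrix of that level, which has coefficients in $\K$, and repeat. The same argument applies to $R'^*$.

Finally, take a rational $z>0$ and $\phi(\omega)=\sum_c\omega(c)\xi_c$. Then $D-D'$ and $H-H'$ are sums of exponentials in the variables $\xi_c$, with coefficients in $\K$. Since $\mu\notin\K$, \eqref{eq:DH} forces every coefficient of $D-D'$ to vanish. By continuity, $D=D'$ for all $z>0$ and all $\xi_c$, in particular at $\phi_z$. Lemma~\ref{lem:nogap} completes the proof.

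\section{Proofs of preliminary lemmas}
\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:transform}}

Let $\psi$ be the continuously differentiable function on $[0,a]$ that satisfies $\psi(0)=1$, $\psi'(0)=0$ and $\sigma^2\psi''+2b\psi'=z^2\psi$ inside each level. The vector $(\psi,\psi'/z)^\tp$ has derivative $\sigma_j^{-1}(A_j-\mu_jI)(\psi,\psi'/z)^\tp$ on level $j$. So $\psi(a)$ is the reciprocal of the right side of \eqref{eq:transform}.

Since $\psi'$ is Lipschitz continuous and $\psi'(0)=0$, the generalized Ito formula shows that $e^{-z^2(t\wedge T)/2}\psi(Z(t\wedge T))$ is a bounded martingale. This gives \eqref{eq:transform}. Replacing $\sigma_j$ by $1/\sigma_j$ transposes $A_j$, so $M_{\La^*}=M_\La^\tp$ and $\La\sim\La^*$.

\subsection{Proof of Lemma~\ref{lem:separation}}

Let $\La\sim\La'$. By \eqref{eq:transform},
\begin{equation}
\label{eq:same}
 e^{-\sum\mu_jd_j}F_\La(z,\phi)=e^{-\sum\mu'_jd'_j}F_{\La'}(z,\phi)
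\end{equation}
for $\phi=\phi_z$. Expand both sides by \eqref{eq:expansion}. By Lemma~\ref{lem:independent}, the total coefficient of $\exp\phi_z(\omega)$ is the same on both sides for every $\omega\in\mathcal V$. Hence \eqref{eq:same} holds for all $\phi$, and $\phi=0$ shows that the two constants are equal.

Conversely, if $F_\La=F_{\La'}$, then the two transforms \eqref{eq:transform} are proportional. They are equal because both tend to $1$ as $z\downarrow0$.

Taking $\phi=0$ on all classes but one replaces the matrices of the other levels by $I$, that is, deletes them. A nonempty list has $T>0$, so it cannot have the function $F\equiv1$ of the empty list. This proves the last sentence of the lemma.

\subsection{Proof of Lemma~\ref{lem:weyl}}

The matrices $e^{d_jA_j}$ have positive entries, so $m_L=0$ if $L$ is empty and $m_L>0$ otherwise. Let $(d,\mu,\sigma)$ be the top level of $L$, with associated $\gamma$ and $p^\pm$ as in \eqref{eq:p}, and let $m\ge0$ be the Weyl function of the rest. The vectors $(1,p^\pm)^\tp$ are eigenvectors of $e^{dA}$ with eigenvalues $e^{\pm d\gamma}$, so
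\[
 \frac{m_L-p^+}{m_L-p^-}=e^{-2d\gamma}\,\frac{m-p^+}{m-p^-}.
\]
The last fraction is bounded as $z\to\infty$. Hence $m_L=1/\sigma-\mu/(\sigma z)+O(z^{-2})$.

Two nonempty lists with the same Weyl function therefore have the same $(\mu,\sigma)$ at the top. Remove from the top of both a piece whose length is the smaller of the two top lengths. Its matrix is invertible, so the remaining lists again have the same Weyl function. Induction on the total number of levels proves the lemma.

\subsection{Proof of Lemma~\ref{lem:pole}}

For fixed $\phi$, the identity $F_\La=F_{\La'}$ extends analytically to $\operatorname{Re}z>0$. We let $z\to\mathrm ic$ in this half plane. Then $\gamma=\sqrt{z^2+c^2}\to0$ and $z-\mathrm ic=O(\gamma^2)$, while the square roots of all other classes are analytic and nonzero near $\mathrm ic$.

(i) By Lemma~\ref{lem:separation}, all levels of $\La'$ are in class $c$. At $z=\mathrm ic$ we have $A_j=\mu_j(1,\mathrm ic/b_j)^\tp(1,-b_j/(\mathrm ic))$, where $b_j=\mu_j\sigma_j$. With $\phi(\omega)=\xi\omega(c)$, it follows that
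\[
 \gamma^kF_\La\longrightarrow\prod_{j=1}^k\mu_j\ \prod_{j=1}^{k-1}\Big(1-\frac{b_{j+1}}{b_j}\Big)\ \prod_{j=1}^k\sinh(d_j\xi).
\]
Adjacent levels of a reduced list that are in the same positive class have different drifts. So the limit is nonzero for real $\xi\ne0$. The same holds for $\La'$ with the power $k'$, and (i) follows.

(ii) Delete all classes other than $c$. By (i), what remains of $\La'$ merges into one level. For one level, $F=\cosh(d\xi)+\mu\gamma^{-1}\sinh(d\xi)$, which determines $d$ and $\mu$. This proves the first assertion.

Now take $\phi(\omega)=\xi\omega(c)$ on class $c$, and $\phi$ arbitrary on the other classes. Compare the coefficients of $e^{\pm d\xi}$ in $F_\La=F_{\La'}$. Since $\Pi^\pm M\Pi^\pm=\tr(\Pi^\pm M)\Pi^\pm$ for every matrix $M$, we obtain \eqref{eq:facet}.

Let $A$ be the matrix of $(d,\mu,1)$. In \eqref{eq:facet} with the sign $+$, replace $\phi$ by $t\phi$, multiply by $2\gamma$, and let $z\to\mathrm ic$. The left side stays bounded. The first factor on the right tends to $(M_{R'}AM_{L'})_{11}$, which is close to $\mu\ne0$ for small $t$. Each of the other factors is
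\[
 \tfrac12\tr M_{G_i}+\frac{1}{2\gamma}\tr(AM_{G_i}).
\]
It tends to infinity if $\tr(AM_{G_i})\ne0$ at $z=\mathrm ic$. Otherwise this trace is $O(\gamma^2)$, and the factor has a limit close to $1$ for small $t$. Hence $\tr(AM_{G_i})=0$ at $z=\mathrm ic$, for every $i$ and all small $t$.

At this point $\tr(AA'_j)=2\mu(\mu'_j-\mu\chi(\sigma'_j))$. Differentiation at $t=0$ therefore gives \eqref{eq:gap} with $\phi(\omega'_j)/\gamma'_j$ in place of $\phi(\omega'_j)$. Since $\gamma'_j$ depends only on the class, it can be absorbed into $\phi$. This proves \eqref{eq:gap}.

Finally, if a class $c'$ occurs in a gap, apply \eqref{eq:gap} with $\phi(\omega)=\omega(c')$. As $\chi\ge1$, we get $c'\ge c$, and $c'\ne c$ by the definition of a gap.

\subsection{Proof of Lemma~\ref{lem:nogap}}

Adding the two identities \eqref{eq:facet} shows that $g_1f_1+g_2f_2$ is the same for both lists. Subtracting them gives \eqref{eq:DH}, because $(M_RAM_L)_{11}=\mu D+zH$.

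If $D=D'$ at $\phi_z$, then each of $g_1f_1$, $g_2f_2$ and $H$ is the same for both lists. Hence so are
\[
 m_L+m_{R^*}=\frac H{g_1f_1},\qquad m_Lm_{R^*}=\frac{g_2f_2}{g_1f_1}.
\]
Thus $(m_L-m_{L'})(m_L-m_{R'^*})=0$ for $z>0$. Both factors are real analytic, so one vanishes identically. By Lemma~\ref{lem:weyl}, either $(L',R')=(L,R)$ or $(L',R')=(R^*,L^*)$. So $\La'$ is $\La$ or $\La^*$.

Suppose now that $L$ and $R$ are driftless. Then no class exceeds $c$, so $r=0$, and $L',R'$ are driftless too. For fixed $\phi$, the quantities $D,H,D',H'$ do not depend on $z$. Hence \eqref{eq:DH} gives $D=D'$ for all $\phi$, and $\La$ is identifiable.

\section{Concluding remarks}
\label{sec:concluding}

\subsection{Necessity of the conditions}

Theorem~\ref{thr:ends} fails for $k=2$ by Theorem~\ref{thr:two}. For every $k\ge3$, it also fails if only one end level is assumed to be isolated. Take a driftless model with $d_1=\dots=d_{k-1}=1$ and $d_k=\sqrt2$. Its top level is isolated, yet it is equivalent to infinitely many models by Section~\ref{sec:nodrift}.

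The absolute value in the definition of a class cannot be omitted, even for constant variance and strictly decreasing drifts. Take four levels of width $1$ with $\sigma_j=1$ and drifts $(2,1,-1,-2)$, and let $B=e^{A_2}e^{A_1}$. Changing the sign of a drift conjugates $A_j$ by the matrix that exchanges the two coordinates. Hence
\[
 F(z,\phi_z)=B_{11}B_{22}+B_{12}B_{21}.
\]
This is unchanged when $B$ is replaced by $B^\tp=e^{A_1}e^{A_2}$. So the drifts $(1,2,-2,-1)$ give the same overflow distribution, although the two models are not dual.

\subsection{Open problems}

We have no description of all non-identifiable models with $k\ge3$. The three-level model \eqref{eq:Gamma} shows that they are not confined to driftless and mirror symmetric cases. We also do not know whether, for fixed thresholds, only finitely many values of one drift can be exceptional in Theorem~\ref{thr:drift}. Finally, our proofs use analytic continuation of an exactly known distribution, and give no error bounds for estimating the levels from a finite sample of overflow times.

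\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{lemma}{0}
\setcounter{equation}{0}

\subsection{Independence of exponentials}

Let $\mathbb F$ be the field of meromorphic functions on $\operatorname{Re}z>0$ generated over $\C$ by the functions $\sqrt{z^2+c^2}$, $c\ge0$. It contains $z$, is closed under differentiation, and consists of algebraic functions.

\begin{lemma}
\label{lem:independent}
The functions $z\mapsto\exp\phi_z(\omega)$, $\omega\in\mathcal V$, are linearly independent over $\mathbb F$.
\end{lemma}

\begin{proof}
Take a nontrivial relation with the fewest terms, and divide it by its first term. It becomes $1+\sum_ih_i\exp\phi_z(\omega^i)=0$, with distinct $\omega^i\ne0$ and nonzero $h_i\in\mathbb F$. Its derivative is a shorter relation, so each $h_i\exp\phi_z(\omega^i)$ is constant. Thus $\exp\phi_z(\omega)$ is algebraic for some $\omega\ne0$.

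Continuation around $\mathrm ic$, for $c>0$, changes the sign of $\sqrt{z^2+c^2}$ and of no other square root. Hence there is a branch on which $\phi_z(\omega)/|z|\to\sum_c|\omega(c)|>0$ as $z\to+\infty$ or as $z\to-\infty$, according to the sign of $\omega(0)$. An algebraic function cannot grow exponentially, which is a contradiction.
\end{proof}

\subsection{Schur recursion}

Let $\mathcal P_n$ be the set of real polynomials $q$ of degree at most $n$ with $q(1)=1$ and without zeros in the closed unit disc. Recall $P_L$ from Section~\ref{sec:nodrift}.

\begin{lemma}
\label{lem:schur}
Let $\delta>0$ and $n\ge0$. As $L$ ranges over the lists of $n$ driftless levels of length $\delta$, not necessarily reduced, $P_L(z)$ ranges over the functions $e^{n\delta z}q(e^{-2\delta z})$ with $q\in\mathcal P_n$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Every such list is built from the empty one by two operations. The first puts the level $(\delta,0,1)$ on top. It multiplies $P_L$ by $e^{\delta z}$, so it raises $n$ by one and keeps $q$.

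The second multiplies all deviations by $(1+\kappa)/(1-\kappa)$, where $|\kappa|<1$. It divides the odd part of $P_L$ by this number, so it replaces $q$ by
\[
 \frac{q+\kappa q^\#}{1+\kappa},\qquad q^\#(y)=y^nq(1/y).
\]
Since $|q^\#|=|q|$ on the unit circle, Rouch\'e's theorem shows that this preserves $\mathcal P_n$. Hence every list gives an element of $\mathcal P_n$.

Conversely, let $q\in\mathcal P_n$ with $n\ge1$. The number $\kappa=-q^\#(0)/q(0)$ is zero or, up to sign, the product of the reciprocals of the roots of $q$. So $|\kappa|<1$, and the second operation with this $\kappa$ takes $q$ into $\mathcal P_{n-1}$. Realize the result by $n-1$ levels, apply the first operation, and then undo the second.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Abun} M. Abundo (2014). One-dimensional reflected diffusions with two boundaries and an inverse first-hitting problem. arXiv:1405.5333.

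\bibitem{AtarMiya} R. Atar and M. Miyazawa (2025). Heavy traffic limit with discontinuous coefficients via a non-standard semimartingale decomposition. arXiv:2502.16467.

\bibitem{BalChou} G. Bal and T. Chou (2004). On the reconstruction of diffusions from first-exit time distributions. \emph{Inverse Problems} 20, 1053--1065.

\bibitem{Borg} G. Borg (1946). Eine Umkehrung der Sturm-Liouvilleschen Eigenwertaufgabe. \emph{Acta Math.} 78, 1--96.

\bibitem{BrucKail} A. M. Bruckstein and T. Kailath (1987). Inverse scattering for discrete transmission-line models. \emph{SIAM Review} 29, 359--389.

\bibitem{Carl} R. Carlson (1994). An inverse spectral problem for Sturm--Liouville operators with discontinuous coefficients. \emph{Proc. Amer. Math. Soc.} 120, 475--484.

\bibitem{CoxRosl} J. T. Cox and U. R\"osler (1984). A duality relation for entrance and exit laws for Markov processes. \emph{Stochastic Process. Appl.} 16, 141--156.

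\bibitem{GutkSmil} B. Gutkin and U. Smilansky (2001). Can one hear the shape of a graph? \emph{J. Phys. A} 34, 6061--6068.

\bibitem{Hald} O. H. Hald (1984). Discontinuous inverse eigenvalue problems. \emph{Comm. Pure Appl. Math.} 37, 539--577.

\bibitem{HochLieb} H. Hochstadt and B. Lieberman (1978). An inverse Sturm--Liouville problem with mixed given data. \emph{SIAM J. Appl. Math.} 34, 676--680.

\bibitem{Kent} J. T. Kent (1980). Eigenvalue expansions for diffusion hitting times. \emph{Z. Wahrsch. Verw. Gebiete} 52, 309--319.

\bibitem{KMS} M. Kobayashi, M. Miyazawa and Y. Sakuma (2026). Heavy-traffic limit of stationary distributions of a state-dependent queue. arXiv:2604.08887.

\bibitem{KuraNowa} P. Kurasov and M. Nowaczyk (2005). Inverse spectral problem for quantum graphs. \emph{J. Phys. A} 38, 4901--4915.

\bibitem{KuraSarn} P. Kurasov and P. Sarnak (2020). Stable polynomials and crystalline measures. \emph{J. Math. Phys.} 61, 083501.

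\bibitem{Miya} M. Miyazawa (2024). Multi-level reflecting Brownian motion on the half line and its stationary distribution. arXiv:2405.16764.

\bibitem{PoscTrub} J. P\"oschel and E. Trubowitz (1987). \emph{Inverse Spectral Theory}. Academic Press.

\bibitem{Ritt} J. F. Ritt (1927). A factorization theory for functions $\sum_{i=1}^n a_ie^{\alpha_ix}$. \emph{Trans. Amer. Math. Soc.} 29, 584--596.

\bibitem{Sieg} D. Siegmund (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.} 4, 914--924.

\end{thebibliography}

\end{document}
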